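# Worst-Case Trajectories, Order 4/3 and Sharp Iteration Counts of the EM Algorithm for Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For noiseless symmetric two-component Mixed Linear Regression (2MLR) with Gaussian covariates, population Expectation-Maximization (EM) moves along a cycloid and converges with order 2. With a fresh batch at every step, the order is 3/2. We ask how slowly EM can converge when it reuses one data set and its initialization may depend on that data set. The answer is order 4/3. For $n\gtrsim d$ samples in dimension $d$, and a correlation $\rho$ down to $\sqrt{d/n}\log^6(n/d)$, the slowest initialization with correlation at least $\rho$ reaches the ground truth exactly after
$$\log_2\frac1\rho+\log_2\log\frac nd+\log_{4/3}\frac{\log n}{\log(n/d)}+\mathcal O(1)$$
iterations, with high probability. The lower bound steers the iterates down the cycloid into a cascade of mislabeled samples that is constructed backward in time. Near the ground truth, the $\log_{4/3}\log n$ law holds at every sampling ratio $n/d>2$ and fails below 2.

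## I. Introduction

The symmetric 2MLR model generates independent observations
$$y_i=(-1)^{z_i+1}\langle x_i,\theta^*\rangle+\varepsilon_i,\qquad x_i\sim\mathcal N(0,I_d),\qquad i=1,\dots,n,$$
with hidden labels $z_i\in\{1,2\}$ whose mixing weights are unknown. We study the noiseless setting $\varepsilon_i=0$, with $d\ge2$ and $\|\theta^*\|=1$. Here EM coincides with alternating minimization for real phase retrieval.

### A. Motivation

Luo and Hashemi [1], [2] showed that the population EM iterates lie on a cycloid with its cusp at $\theta^*$. They also proved that a finite-sample step from sub-optimality angle $\phi$ has error
$$\mathcal O\Big(\phi^2\vee\phi^{3/2}\sqrt{d/n}\vee\phi\sqrt{\log(1/\delta)/n}\Big)\tag{1}$$
with probability $1-\delta$ [1, Proposition 19]. From this they derive guarantees for arbitrary initialization.

The bound (1) concerns a point chosen independently of the sample. In practice, and in the experiments of [1], every iteration uses the same sample. Warm starts are usually computed from that sample too. This leads to our question:

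*Fix the data. Among all trajectories that come down the cycloid, how slow is the slowest?*

### B. Problem Setup and EM Updates

Let $X$ have rows $x_i^\top$. Put $u=X\theta^*$ and $P=X(X^\top X)^{-1}X^\top$. The noiseless update does not involve the mixing weights:
$$\theta^{t+1}=M_n(\theta^t),\qquad M_n(\theta)=(X^\top X)^{-1}\sum_i|y_i|\operatorname{sgn}\langle x_i,\theta\rangle\,x_i,$$
where $\operatorname{sgn}0=1$. The set of samples *mislabeled* by $\theta$ is $S(\theta)=\{i:\operatorname{sgn}\langle x_i,\theta\rangle\ne\operatorname{sgn}u_i\}$. Write $u_S$ for $u$ with its entries outside $S$ set to zero, and define $\theta_S$ by
$$X\theta_S=u-2Pu_S.\tag{2}$$
With $S_t=S(\theta^t)$, the iteration is $\theta^{t+1}=\theta_{S_t}$.

Suppose $\theta/\|\theta\|=\cos\psi\,\theta^*+\sin\psi\,\omega$, where $\psi\in(0,\pi/2]$ and $\omega\perp\theta^*$ is a unit vector. The angle $\phi$ of [1] is $2\psi$. The population update is the point of the cycloid [1, Proposition 11]
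$$M(\theta)=\frac{\pi-2\psi+\sin2\psi}{\pi}\,\theta^*+\frac{1-\cos2\psi}{\pi}\,\omega.\tag{3}$$
Its length is at least $2/\pi$. Its angle $F(\psi)$ with $\theta^*$ satisfies $\cot F(\psi)\ge2\cot\psi$ [1, Proposition 12].

With $\rho^0=\langle\theta^0,\theta^*\rangle/\|\theta^0\|$, the recovery time and its worst case are
$$T(\theta^0)=\inf\{t:\theta^t=\operatorname{sgn}(\rho^0)\theta^*\},\qquad T^\star(\rho)=\sup\{T(\theta^0):|\rho^0|\ge\rho\}.$$
The supremum is taken after the data are drawn.

### C. Related Works

With sample splitting, local linear convergence was proved in [3] and global convergence in [4]. Ghosh and Ramchandran [5] found the orders 2 and 3/2, and credit the idea of super-linear convergence for phase retrieval to Pananjady. Chandrasekher, Pananjady and Thrampoulidis [6] proved that 3/2 is the exact order with fresh samples. Together with [1], these two papers are the closest to ours.

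Without splitting, Waldspurger [7] proved local linear convergence of alternating projections for complex measurements. Kwon, Ho and Caramanis [8] bounded the statistical error of EM at all signal-to-noise ratios, and found a quadratic population rate when that ratio is high. A state evolution for higher-order methods with reused data and data-independent initialization is given in [9]. Super-linear rates for a different algorithm, trimmed least squares, appear in [10]. We know of no earlier determination of the worst-case order of EM over initializations on a fixed sample.

Several of our tools are borrowed. Uniform bounds over wedges and over small sets of rows are used in [7], [11]. We reveal a random matrix one query at a time, following Bolthausen [12] and its orthogonally invariant form in [13]. The rule that selects each level of our cascade resembles the majority rule for the binary perceptron [14].

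### D. Main Contributions

- **Worst-case order.** Near $\theta^*$, every trajectory has order at least 4/3, up to a logarithmic factor. Some trajectory keeps exactly this order until its error is polynomially small in $n$ (Theorem 8).
- **Sharp iteration count.** We determine $T^\star(\rho)$ up to a universal additive constant for all $n\gtrsim d$ (Theorem 9).
- **Sampling threshold.** The local law holds for $n/d>2$, while for $n/d<2$ the worst-case time is infinite (Theorem 10).

### E. Notations

We set
$$\gamma=d/n,\quad L=\log(n/d),\quad \zeta=\gamma L,\quad \rho_{\min}=\sqrt\gamma L^6,\quad W=P-\gamma I_n,\quad h(\kappa)=\kappa\log(e/\kappa).$$
On $\mathbb R^n$ we use $\langle v,w\rangle_n=\frac1n\sum_iv_iw_i$ and its norm $\|\cdot\|_n$. The *mass* of an index set is $m(I)=\|u_I\|_n^2$. We write $m_t=m(S_t)$ and $\epsilon_t=\|\theta^t-\theta^*\|$. The angle and transverse direction of $\theta^t$ are $\psi_t$ and $\omega_t$.

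The symbols $c,C,\lesssim,\asymp,\mathcal O$ involve universal constants unless stated otherwise. Throughout, $n$ exceeds a large constant. The event $\mathcal G$, of probability at least $1-C/n$, consists of the standard estimates (G1)–(G5) in Lemma 11.

### F. Organization

Section II follows the iterates along the cycloid, and Section III treats the neighborhood of the cusp. Section IV combines the two. Their proofs are in Appendices A, B and C, respectively. Appendix D contains two helper lemmas.

## II. Uniform Tracking of the Cycloid Trajectory

Here $n\ge C_0d$ for a large universal constant $C_0$. We first bound the error of one step, simultaneously for all inputs. We then introduce a coordinate in which these errors add up.

**Proposition 1 (Uniform Deviation from the Cycloid).** *On $\mathcal G$, every $\theta$ with angle $\psi\in[\gamma L^3,\pi/2]$ satisfies*
$$\|M_n(\theta)-M(\theta)\|\lesssim\psi^{3/2}\sqrt\zeta.$$

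*Remark.* In this range, dependence on the data costs only a factor $\sqrt L$ in the middle term of (1). The new exponent appears at smaller angles.

**Lemma 2 (Clock of the Cycloid).** *There is a smooth decreasing bijection $\tau:(0,\pi/2)\to\mathbb R$ with $\tau(F(\psi))=\tau(\psi)+1$ and*
$$\tau(\psi)=\log_2\cos\psi+\log_2\log\frac4\psi+\mathcal O(1),\qquad-\tau'(\psi)\asymp\frac1{\psi\log(4/\psi)\cos\psi}.$$

**Proposition 3 (Tracking).** *On $\mathcal G$, let $\theta^0$ be any point with $\cos\psi_0\ge\rho_{\min}$ and $\psi_0\ge\gamma^{4/5}$. Then $t_*=\min\{t:\psi_t<\gamma^{4/5}\}$ is finite, and*
$$|\tau(\psi_t)-\tau(\psi_0)-t|+\|\omega_t-\omega_0\|\lesssim L^{-5}\qquad(0\le t\le t_*).$$

*Remark.* The initialization therefore controls both the direction and the distance at which the iterates arrive near the cusp. The lower bound uses this to aim the trajectory.

## III. Dynamics of Mislabeled Samples Near the Cusp

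Fix $a\in(0,1/8]$ and assume only that $2\gamma\le1-4a$. Constants in this section may depend on $a$. By (2),
$$\frac{(X\theta_S)_i}{u_i}=1-2\gamma\mathbf 1_{i\in S}-2\frac{(Wu_S)_i}{u_i}.\tag{4}$$
Consequently,
$$\frac{(Wu_S)_i}{u_i}<2a\ \Rightarrow\ i\notin S(\theta_S),\qquad\frac{(Wu_S)_i}{u_i}>\frac12\ \Rightarrow\ i\in S(\theta_S).\tag{5}$$
We first bound the mass that one set can cause to be mislabeled. We then construct a chain of sets that nearly attains this bound at every link, and show that EM follows the chain.

**Proposition 4 (Contraction of Mass).** *There is $\mu_0>0$ such that the following holds on $\mathcal G$. Let $z\in\mathbb R^n$ satisfy $|z_i|\le|u_i|$ and have support of mass at most $\mu\le\mu_0$. Then $Z(z)=\{i:|(Wz)_i|\ge a|u_i|\}$ satisfies*
$$m(Z(z))\le\begin{cases}C(\gamma\mu^{4/3}+\mu^{5/3})\log^2(1/\mu),&\mu\ge n^{-5/2},\\ n^{-1/2}\mu,&\mu\le n^{-5/2}.\end{cases}$$

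*Remark.* The exponent can be read off as follows. A set of mass $\mu$ has at most about $n\mu^{1/3}$ elements, and for small $\mu$ the block of $W$ on such a set has squared norm about $\gamma\mu^{1/3}$. With fresh samples, the energy $\gamma\mu$ would instead spread over all $n$ coordinates and mislabel only a mass $(\gamma\mu)^{3/2}$.

**Corollary 5 (Finite Termination).** *On $\mathcal G$, if $m_t\le\mu$ for some $\mu\in[1/n,\mu_0]$, then EM reaches $\theta^*$ within $\log_{4/3}\frac{\log n}{\log(1/\mu)}+C$ further iterations.*

**Proposition 6 (Existence of a Cascade).** *There are $c_1,c_2\in(0,1)$ with the following property. Fix $\kappa_0$ with $n^{-1/100}\le\kappa_0\le\min(c_2,\gamma^{3/4})$, and put*
$$\kappa_{j+1}=c_1\gamma^{1/3}\kappa_j^{4/3},\qquad J=\max\{j:\kappa_j\ge n^{-1/20}\}.$$
*With probability at least $1-C/n$, there are index sets $D_0,\dots,D_J$ and $E_0,\dots,E_{J-1}$ such that:*

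*(i) $m(D_j)\asymp\kappa_j^3$ and $m(E_j)\lesssim\kappa_j^{1/2}\kappa_{j+1}^3$.*

*(ii) For $j<J$ and $i\notin E_j$, the ratio $(Wu_{D_j})_i/u_i$ is at least $1-a$ if $i\in D_{j+1}$, and at most $a$ otherwise.*

*(iii) $\|Pu_{D_0}\|_n\asymp\sqrt\gamma\,\kappa_0^{3/2}+\kappa_0^2$.*

*Remark.* By (5), mislabeling $D_j$ makes the next iterate mislabel $D_{j+1}$, up to the exceptional set $E_j$. Since $c_1^3\gamma\kappa_{j+1}=(c_1^3\gamma\kappa_j)^{4/3}$ and $\gamma\ge\kappa_0^{4/3}$, we have $1\le J\le\log n$ and
$$J\ge\log_{4/3}\frac{\log n}{\log(1/\kappa_0)}-C.\tag{6}$$

**Proposition 7 (Stability of the Cascade).** *Put $\lambda_j=\log(1/\kappa_j)$. On $\mathcal G$ and the event of Proposition 6, suppose that $m(S_t\triangle D_1)\le\kappa_1^3\lambda_1^{-7}$. Then for $1\le j\le J$,*
$$m(S_{t+j-1}\triangle D_j)\le\kappa_j^3\lambda_j^{-7},\qquad\text{and hence}\qquad m_{t+j-1}\asymp\kappa_j^3.$$

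*Remark.* The first exceptional sets can be far heavier than the last levels of the cascade. They do no harm because Proposition 4 also applies to deviations from the cascade. In this way the upper bound supplies the stability that the lower bound needs.

## IV. Worst-Case Guarantees in the Noiseless Setting

Theorems 8 and 9 assume $n\ge C_0d$ and hold with probability at least $1-C/n$.

**Theorem 8 (Worst-Case Order of Convergence).**

*(a) For every $\theta^0\in\mathbb R^d$ and every $t\ge1$ with $1/n\le\epsilon_t\le(d/n)^5$,*
$$\epsilon_{t+1}\lesssim(d/n)^{1/3}\epsilon_t^{4/3}\log(1/\epsilon_t).$$

*(b) If $d\ge n^{0.99}$, there are an initialization and times $1\le t_1<t_2$ such that $\epsilon_{t_1}\asymp(d/n)^{5/2}$, $\epsilon_{t_2}\le n^{-1/20}$, and*
$$\epsilon_{t+1}\asymp(d/n)^{1/3}\epsilon_t^{4/3}\qquad\text{for all }t_1\le t<t_2.$$

*Remark.* Part (b) shows that (1), with $\delta$ polynomially small, cannot hold along all trajectories on one data set. Near the cusp, its term $\phi^{3/2}(d/n)^{1/2}$ must be enlarged to $\phi^{4/3}(d/n)^{1/3}$.

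**Theorem 9 (Worst-Case Number of Iterations).** *Simultaneously for all $\rho\in[\rho_{\min},1/2]$,*
$$\left|T^\star(\rho)-\log_2\frac1\rho-\log_2\log\frac nd-\log_{4/3}\frac{\log n}{\log(n/d)}\right|\le C.$$

*Remark.* The three terms count the steps spent leaving the apex of the cycloid, descending it quadratically, and running through the cascade. For fixed $\rho$, the total is $\log_2\log n+\mathcal O(1)$ when $d\le n^{0.99}$, and $\log_{4/3}\log n+\mathcal O(1)$ when $n\asymp d$. The latter is asymptotically about 1.41 times the count $\log_{3/2}\log n$ of an order-3/2 recursion. Once $\pm\theta^*$ is reached, the weight update returns the empirical label frequencies, up to exchanging the labels.

**Theorem 10 (Sampling Threshold).** *Let $n\to\infty$ with $n/d\to\alpha\in(1,\infty)$, and put $T_r=\sup\{T(\theta^0):\|\theta^0-\theta^*\|\le r\}$. The following hold with probability tending to one.*

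*(a) If $\alpha>2$ and $r>0$ is fixed and sufficiently small in terms of $\alpha$, then $T_r=\log_{4/3}\log n+\mathcal O_{\alpha,r}(1)$.*

*(b) If $\alpha<2$ and $r\in(0,1)$ is fixed, then $T_r=\infty$.*

*Remark.* By (4), a sample can sustain its own wrong label once its leverage exceeds 1/2. The threshold coincides asymptotically with the injectivity threshold $n=2d-1$ of real phase retrieval [16].

## V. Conclusion

On a fixed noiseless sample, the worst-case order of EM is 4/3, and the worst-case recovery time is determined to within a constant number of iterations. The upper bounds cover every data-dependent warm start with the stated correlation. The slow initializations are built from the data and $\theta^*$, so the lower bounds concern the worst case only. We have not optimized the constants, and we do not treat noisy responses or the critical ratio $\alpha=2$.

## Appendix A. Uniform Tracking of the Cycloid Trajectory

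### A. Proof of Proposition 1

Take $\|\theta\|=1$ and let $H=\{x:\operatorname{sgn}\langle x,\theta\rangle\ne\operatorname{sgn}\langle x,\theta^*\rangle\}$. Write $\mathbb E_n$ for the sample average, and put
$$b=\mathbb E[\langle x,\theta^*\rangle x\mathbf 1_H],\qquad b_n=\mathbb E_n[\langle x,\theta^*\rangle x\mathbf 1_H],\qquad\Sigma=X^\top X/n.$$
Then $M(\theta)-\theta^*=-2b$ and $M_n(\theta)-\theta^*=-2\Sigma^{-1}b_n$. We have $\|b\|\lesssim\psi^2$ by (3), and $\|\Sigma-I\|\lesssim\sqrt\zeta$ by (G1). Since $\psi\ge\zeta L^2$, it suffices to prove
$$\|b_n-b\|\lesssim\psi^{3/2}\sqrt\zeta+\psi\zeta L.\tag{7}$$

Fix a unit vector $v$ and put $f=\langle x,\theta^*\rangle\langle x,v\rangle\mathbf 1_H$. Let $w$ be the unit vector along $\theta-\theta^*$. On $H$,
$$|\langle x,\theta^*\rangle|\le|\langle x,\theta-\theta^*\rangle|\le\psi|\langle x,w\rangle|.$$

*Truncation.* Let $R=2\sqrt L$. Define $\tilde f$ by clipping the first factor of $f$ to $[-\psi R,\psi R]$ and the second to $[-R,R]$. Then
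$$|f-\tilde f|\le\psi(q_v+q_w),\qquad q_v=\langle x,v\rangle^2\mathbf 1\{|\langle x,v\rangle|>R\}.$$
The Gaussian tail gives $\mathbb Eq_v\lesssim\gamma$ and $\mathbb P(q_v\neq0)\lesssim\gamma$. By (G5), at most $C\zeta n$ samples have $q_v\ne0$, so (G2) gives $\mathbb E_nq_v\lesssim\zeta L$. The same holds for $w$. Thus truncation contributes $\mathcal O(\psi\zeta L)$.

*The truncated function.* We have
$$\tilde f=\sum_{e,e'\in\{\pm1\}}ee'\int_0^{\psi R}\!\!\int_0^R\mathbf 1\{x\in H,\ e\langle x,\theta^*\rangle>s,\ e'\langle x,v\rangle>s'\}\,ds'\,ds.$$
Each set here is a disjoint union of two sets covered by (G5).

The event $H$ has probability $\psi/\pi$ and depends only on the polar angle of $x$ in $\operatorname{span}\{\theta,\theta^*\}$. Let $\varrho$ be the polar radius, and let $g$ be the contribution of the orthogonal complement to $\langle x,v\rangle$. Both are independent of $H$. On $H$, both $|\langle x,\theta^*\rangle|/\psi$ and $|\langle x,v\rangle|$ are at most $\varrho+|g|$. Each set therefore has probability at most $C\psi\exp(-c(s^2/\psi^2+s'^2))$. Integrating (G5) gives
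$$|(\mathbb E_n-\mathbb E)\tilde f|\lesssim\psi^{3/2}\sqrt\zeta+\zeta\psi R^2.$$
Taking the supremum over $v$ proves (7). ∎

### B. Proof of Lemma 2

By (3), $F$ is real analytic near $[0,\pi/2]$ and fixes both endpoints. In the interior, $F'>0$ and $F(\psi)<\psi$. Also $F(\psi)=\frac2\pi\psi^2+\mathcal O(\psi^3)$ and $F'(\pi/2)=2$.

The theorems of Böttcher and Koenigs [15, Theorems 9.1 and 8.2] give real-analytic functions $B$ near $0$ and $K$ near $\pi/2$, vanishing at these points, with
$$B\circ F=B^2,\quad B'(0)=2/\pi,\qquad K\circ F=2K,\quad K'(\pi/2)=-1.$$
Define $\tau=\log_2\log(1/B)$ near $0$, and extend it by $\tau=\tau\circ F^k-k$ for large $k$. Then $\tau$ is smooth, $\tau'<0$ and $\tau\circ F=\tau+1$.

Both estimates hold near $0$ by the formula for $\tau$. Near $\pi/2$, the function $\tau-\log_2K$ is $F$-invariant, so it is a smooth 1-periodic function of $\log_2K$. Hence it is bounded. Also $d\tau/d\log_2K$ is positive and periodic, so it is of order one. Since $K\asymp\cos\psi$, both estimates hold near $\pi/2$. Compactness covers the remaining angles. ∎

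### C. Proof of Proposition 3

Suppose $\gamma^{4/5}\le\psi_t\le\psi_0$, and put
$$\eta_t=\frac{\sqrt{\zeta/\psi_t}}{\cos\psi_t}\lesssim\sqrt\zeta\big(\tan\psi_t+\sqrt{\cot\psi_t}\big).\tag{8}$$
This is small when $C_0$ is large.

The transverse component of $M(\theta^t)$ has length $\asymp\psi_t^2$. Moreover $\|M(\theta^t)\|\ge2/\pi$, $F(\psi_t)\asymp\psi_t^2$ and $\cos F(\psi_t)\ge\cos\psi_t$. Proposition 1 therefore gives
$$\|\omega_{t+1}-\omega_t\|\lesssim\eta_t,\qquad|\psi_{t+1}-F(\psi_t)|\lesssim\eta_tF(\psi_t)\cos F(\psi_t).$$
In particular $\psi_{t+1}\in(0,\pi/2)$. Both $\tau$ and $\log\cot$ have derivative $\mathcal O(1/(\psi\cos\psi))$, so
$$|\tau(\psi_{t+1})-\tau(\psi_t)-1|\lesssim\eta_t,\qquad\cot\psi_{t+1}\ge\tfrac32\cot\psi_t.$$
By induction these bounds hold for all $t<t_*$, and $t_*$ is finite. Both terms of (8) sum geometrically:
$$\sum_{t<t_*}\eta_t\lesssim\sqrt\zeta\,\big(\rho_{\min}^{-1}+\gamma^{-2/5}\big)\lesssim L^{-5}.$$
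Summing the one-step bounds completes the proof. ∎

## Appendix B. Dynamics of Mislabeled Samples Near the Cusp

### A. Proof of Proposition 4

Since $\|W\|\le1$, we have $m(Z(z))\le\mu/a^2$. By (G4), the set $I=Z(z)\cup\operatorname{supp}z$ has at most $\kappa n$ elements, where $\kappa=C(\mu^{1/3}+\log n/n)$. Now (G3) gives
$$m(Z(z))\le a^{-2}\|W_{II}\|^2\|z\|_n^2\lesssim\big(\gamma h(\kappa)+h(\kappa)^2\big)\mu.$$
If $\mu\ge n^{-5/2}$, then $h(\kappa)\lesssim\mu^{1/3}\log(1/\mu)$. Otherwise $h(\kappa)\lesssim n^{-5/6}\log n$. These give the two bounds. ∎

### B. Proof of Corollary 5

By (5), $S_{s+1}\subset Z(u_{S_s})$. Put $\ell_s=\log(1/m_s)$. While $n^{-5/2}\le m_s\le\mu_0$, Proposition 4 gives
$$\ell_{s+1}\ge\tfrac43\ell_s-2\log\ell_s-C.$$
After decreasing $\mu_0$ if necessary, it follows that $\ell_s-\sqrt{\ell_s}$ is multiplied by at least 4/3 at each step. Hence $m_s\le n^{-5/2}$ after $\log_{4/3}\frac{\log n}{\log(1/\mu)}+C$ steps.

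Six more steps give $m_s<n^{-5}$. By (G4), every nonempty set has mass at least $n^{-5}$. Thus $S_s=\emptyset$ and $\theta^{s+1}=\theta^*$. ∎

### C. Proof of Proposition 6

In this proof, orthogonality and unit length refer to $\langle\cdot,\cdot\rangle_n$. In a vector identity, $\mathcal O(x)$ denotes a vector of norm $\mathcal O(x)$. Put $\delta=n^{-2/5}$, so that $J\delta\le\kappa_j^3$ for all $j\le J$.

**Step 1: backward construction.** Condition on $u$. Then $Pu=u$, and the restriction of $P$ to $u^\perp$ is a uniformly random projection of rank $d-1$. The blocks
$$B_j=\{i:\kappa_j\le u_i\le2\kappa_j\}$$
are disjoint when $c_2$ is small. Start with $V_{J+1}=\mathbb Ru$. For $j=J,J-1,\dots,0$, do the following.

1. Let $D_J=B_J$, or $D_j=\{i\in B_j:g_i^{j+1}>0\}$ if $j<J$. Put $v_j=u_{D_j}$.
2. Let $w_j$ be the component of $v_j$ orthogonal to $V_{j+1}$, and put $q_j=w_j/\|w_j\|_n$. If $w_j=0$, take any unit vector in $V_{j+1}^\perp$ determined by the past.
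3. Apply Lemma 12 in $V_{j+1}^\perp$ to obtain a number $\beta_j$ and a unit vector $p_j$ with
$$Pq_j=\beta_jq_j+s_jp_j,\qquad Pp_j=s_jq_j+(1-\beta_j)p_j,\qquad s_j=\sqrt{\beta_j(1-\beta_j)}.\tag{9}$$
4. Put $V_j=V_{j+1}\oplus\operatorname{span}\{q_j,p_j\}$.
5. Given the past, $p_j$ is uniform on the unit sphere of $(V_{j+1}+\mathbb Rq_j)^\perp$. Give it an independent $\chi$-distributed Euclidean length, and add an independent standard Gaussian vector of $V_{j+1}+\mathbb Rq_j$. This produces $g^j\sim\mathcal N(0,I_n)$, independent of the past.

After each round, $P$ is conditionally uniform on $V_j^\perp$, with its rank there reduced by one. The rank is never exhausted, since $\gamma\ge n^{-1/75}$ and $J\le\log n$. The vectors $u,g^J,\dots,g^0$ are independent standard Gaussians. We set $g^{J+1}=p_{J+1}=0$.

**Step 2: concentration.** With probability at least $1-C/n$, we have $|\|u\|_n^2-1|\le\delta$ and, for all $j\le J$,
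$$|\beta_j-\gamma|\le\delta,\qquad\|p_j-g^j\|_n\le\delta,\qquad\|v_j\|_n^2\asymp\kappa_j^3,$$
$$\langle v_j,g^{j+1}\rangle_n\asymp\kappa_j^2\quad(j<J),\qquad|\langle v_j,g^l\rangle_n|\le\delta\quad(l\ge j+2).$$
The bounds on $u$, $\beta_j$ and $p_j$ follow from $\chi^2$ tails and $\dim V_j=\mathcal O(\log n)$. The two-sided estimates follow from $|B_j|\asymp|D_j|\asymp n\kappa_j$ and Bernstein's inequality for $\sum_{i\in B_j}u_i(g_i^{j+1})_+$. For the last bound, $v_j$ is a function of $(u,g^{j+1})$ and so is independent of $g^l$.

Put $b_j=\langle v_j,p_{j+1}\rangle_n$. Then $b_j\asymp\kappa_j^2$ for $j<J$, $b_J=0$, and $s_j\asymp\sqrt\gamma$.

**Step 3: the known component of $v_j$.** We claim that
$$v_j=w_j+b_jp_{j+1}+\mathcal O(\kappa_j^3).\tag{10}$$
Consider $u$ together with the vectors $\hat v_l=v_l/\|v_l\|_n$ and $p_l$, for $j<l\le J$. They lie in $V_{j+1}$, and their number equals its dimension. The only inner products between distinct members that can be nonzero are
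$$\langle u,\hat v_l\rangle_n=\mathcal O(\kappa_l^{3/2}),\qquad\langle\hat v_l,p_{l+1}\rangle_n=\mathcal O(\kappa_l^{1/2}),\qquad\langle\hat v_l,p_k\rangle_n=\mathcal O(\delta\kappa_J^{-3/2})\quad(k\ge l+2).$$
For small $c_2$, their Gram matrix is therefore within 1/2 of the identity, and they form a basis of $V_{j+1}$.

The vector $v_j-b_jp_{j+1}$ is orthogonal to $p_{j+1}$ and to every $\hat v_l$ in this basis. Its inner product with $u$ is $\mathcal O(\kappa_j^3)$, and with each remaining $p_l$ it is $\mathcal O(\delta)$. Its projection on $V_{j+1}$ is thus $\mathcal O(\kappa_j^3)$, which proves (10). In particular $\|w_j\|_n\asymp\kappa_j^{3/2}$.

**Step 4: the forward action of $P$.** For $j<J$, (9) and (10) give
$$Pv_j=\beta_jw_j+s_j\|w_j\|_np_j+A_jw_{j+1}+b_j(1-\beta_{j+1})p_{j+1}+\mathcal O(\kappa_j^3),$$
where
$$A_j=\frac{b_js_{j+1}}{\|w_{j+1}\|_n}\asymp\frac{\sqrt\gamma\,\kappa_j^2}{\kappa_{j+1}^{3/2}}=c_1^{-3/2}.$$
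No implied constant so far depends on $c_1$. Fix $c_1$ so that $1\le A_j\le C$.

Eliminate $w_j$ and $w_{j+1}$ using (10), then replace $\beta_j$ by $\gamma$ and each $p_l$ by $g^l$. This yields
$$Wv_j=A_jv_{j+1}+\xi^j+r^j,\qquad\|r^j\|_n\lesssim\kappa_j^3.\tag{11}$$
Here $\xi^j$ is a linear combination of $g^j,g^{j+1},g^{j+2}$ with coefficients $\mathcal O(\sigma_j)$, where $\sigma_j=\sqrt\gamma\,\kappa_j^{3/2}+\kappa_j^2$.

**Step 5: the exceptional sets.** Define $E_j=\{i:|\xi_i^j+r_i^j|>a|u_i|\}$. Then (ii) follows from (11).

The indices with $|r_i^j|>a|u_i|/2$ have mass $\mathcal O(\kappa_j^6)$. Every other index of $E_j$ satisfies $|u_i|\le C\sigma_jG_i$, where $G_i=|g_i^j|+|g_i^{j+1}|+|g_i^{j+2}|$.

The variables $u_i^2\mathbf 1\{|u_i|\le C\sigma_jG_i\}$ are i.i.d. with mean $\mathcal O(\sigma_j^3)$. Except with probability $n^{-2}$, all $G_i$ are at most $C\sqrt{\log n}$. Truncate the variables accordingly at $C\sigma_j^2\log n$. Since $\sigma_j\ge n^{-1/10}$, Bernstein's inequality bounds their average by $C\sigma_j^3$, except with probability $\mathcal O(n^{-2})$. Hence, for all $j<J$,
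$$\frac{m(E_j)}{\kappa_{j+1}^3}\lesssim\frac{\gamma^{3/2}\kappa_j^{9/2}+\kappa_j^6}{\gamma\kappa_j^4}=\sqrt{\gamma\kappa_j}+\frac{\kappa_j^2}\gamma\lesssim\kappa_j^{1/2},$$
where we used $\gamma\ge\kappa_j^{4/3}$. This proves (i).

By (9), $Pw_0$ and $Pp_1$ are orthogonal, with norms $\sqrt{\beta_0}\|w_0\|_n$ and $\sqrt{1-\beta_1}$. So (10) gives (iii). Finally, the existence of the sets is a property of $X$ alone, so the auxiliary randomness can be discarded. ∎

### D. Proof of Proposition 7

Assume the bound at level $j<J$, and put $z=u_{S_{t+j-1}}-u_{D_j}$. For $i\notin E_j\cup Z(z)$, Proposition 6(ii) shows that $(Wu_{S_{t+j-1}})_i/u_i$ exceeds $1-2a>1/2$ if $i\in D_{j+1}$, and is less than $2a$ otherwise. By (5),
$$S_{t+j}\triangle D_{j+1}\subset E_j\cup Z(z).$$
Apply Proposition 4 with $\mu=\kappa_j^3\lambda_j^{-7}$. This is at least $n^{-5/2}$, and $\mu^{1/3}\le\kappa_1\le\gamma$. Therefore
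$$m(S_{t+j}\triangle D_{j+1})\lesssim\kappa_j^{1/2}\kappa_{j+1}^3+\gamma\kappa_j^4\lambda_j^{-28/3}\lambda_j^2\lesssim\kappa_{j+1}^3\lambda_j^{-22/3}.$$
For small $c_2$, the number $\lambda_j$ is large and $\lambda_{j+1}\le2\lambda_j$. Since $22/3>7$, the mass is at most $\kappa_{j+1}^3\lambda_{j+1}^{-7}$, which closes the induction. The estimate for $m_{t+j-1}$ follows from $m(D_j)\asymp\kappa_j^3$. ∎

## Appendix C. Worst-Case Guarantees in the Noiseless Setting

For Theorems 8 and 9 we take $a=1/8$ and choose $C_0$ last. Every $i\in S(\theta)$ has $|u_i|\le|\langle x_i,\theta-\theta^*\rangle|$, so (G1) gives
$$m(S(\theta))\lesssim\|\theta-\theta^*\|^2.\tag{12}$$

### A. Proof of Theorem 9

**Upper bound.** Replacing $\theta^*$ by $-\theta^*$ changes neither $M_n$ nor $\mathcal G$, so assume $\rho^0\ge\rho$. Set $t_*=0$ if $\psi_0<\gamma^{4/5}$. Otherwise Proposition 3, applied at time $t_*-1$, and Lemma 2 give
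$$t_*\le\tau(\gamma^{4/5})-\tau(\psi_0)+2\le\log_2(1/\rho)+\log_2L+C.$$
Applying (12) to $\theta^{t_*}/\|\theta^{t_*}\|$ gives $m_{t_*}\le C\gamma^{8/5}\le\gamma$. Corollary 5 with $\mu=\gamma$ completes the upper bound.

**Lower bound when $\gamma<n^{-1/100}$.** The term $\log_{4/3}(\log n/L)$ is bounded. Any initialization with $\rho^0=\rho$ satisfies
$$T(\theta^0)\ge t_*\ge\tau(\gamma^{4/5})-\tau(\psi_0)-1=\log_2(1/\rho)+\log_2L+\mathcal O(1).$$

**Lower bound when $\gamma\ge n^{-1/100}$.** Apply Proposition 6 with $\kappa_0=\gamma^{3/4}$, so that $\kappa_1\asymp\gamma^{4/3}$. We steer the trajectory close to $\vartheta=\theta_{D_0}$.

*The target.* We have $\|Pu_{D_0}\|_n\asymp\gamma^{3/2}$, whereas $\langle Pu_{D_0},u\rangle_n=m(D_0)\asymp\gamma^{9/4}$. By (2) and (G1), both $\|\vartheta-\theta^*\|$ and the distance from $\vartheta$ to $\mathbb R\theta^*$ are $\asymp\gamma^{3/2}$. Thus $\vartheta$ has angle $\psi^\dagger\asymp\gamma^{3/2}$. Let $\omega^\dagger$ be its transverse direction.

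*The initialization.* Put
$$k=\lfloor\tau(\psi^\dagger)-\tau(\arccos\rho)\rfloor=\log_2(1/\rho)+\log_2L+\mathcal O(1).$$
Choose $\theta^0$ with $\omega_0=\omega^\dagger$ and $\tau(\psi_0)=\tau(\psi^\dagger)-k$. Then $\cos\psi_0\ge\rho$ and $\psi_0\ge F(\pi/3)$, so Proposition 3 applies.

If $t_*<k$, then $\tau(\psi_{t_*})\le\tau(F^{-1}(\psi^\dagger))+CL^{-5}$. Lemma 2 would give $\psi_{t_*}\gtrsim\gamma^{3/4}$, contradicting $\psi_{t_*}<\gamma^{4/5}$. So Proposition 3 holds at time $k$, and Lemma 2 turns it into
$$\psi_k=\psi^\dagger\big(1+\mathcal O(L^{-4})\big),\qquad\|\omega_k-\omega^\dagger\|\lesssim L^{-5}.$$
A positive multiple of $\theta^k$ therefore equals $\vartheta+\Delta$, with $\|\Delta\|\lesssim\gamma^{3/2}L^{-4}$.

*Entry into the cascade.* For $i\notin E_0$, (4) and Proposition 6(ii) show that $(X\vartheta)_i/u_i$ is at most $-3/4$ if $i\in D_1$, and at least $1/4$ otherwise. Hence
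$$S_k\triangle D_1\subset E_0\cup Y,\qquad Y=\{i:|u_i|\le4|(X\Delta)_i|\}.$$
By (G1), $m(Y)\lesssim\gamma^3L^{-8}$, so (G4) gives $|Y|/n\lesssim\gamma L^{-8/3}$. Then (G2) improves the mass bound to $m(Y)\lesssim\gamma\|\Delta\|^2\lesssim\gamma^4L^{-8}$.

Since $\kappa_1^3\asymp\gamma^4$, $\lambda_1\asymp L$ and $m(E_0)\lesssim\gamma^{3/8}\kappa_1^3$, Proposition 7 applies at time $k$. It gives
$$m_{k+j-1}\asymp\kappa_j^3\qquad(1\le j\le J).\tag{13}$$
In particular $S_{k+J-1}\ne\emptyset$. As $\theta^*$ is a fixed point, $T(\theta^0)\ge k+J$, and (6) completes the proof. The events used do not depend on $\rho$. ∎

### B. Proof of Theorem 8

Suppose $\gamma\ge n^{-1/5}$ and $m_s\le\gamma^{7/2}$. By (G4), $|S_s|\lesssim\gamma^{7/6}n$, so (G3) gives $\|W_{S_sS_s}\|\le\gamma/2$. By (2) and (G1),
$$\epsilon_{s+1}^2\asymp\|Pu_{S_s}\|_n^2=\langle u_{S_s},Pu_{S_s}\rangle_n\asymp\gamma m_s.\tag{14}$$

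(a) The hypothesis forces $\gamma\ge n^{-1/5}$. Also
$$m_{t-1}=\langle u,Pu_{S_{t-1}}\rangle_n\lesssim\epsilon_t\le\gamma^5.$$
So (14) gives $m_{t-1}\asymp\epsilon_t^2/\gamma$, and in particular $m_{t-1}\ge n^{-5/2}$. By (5) and Proposition 4,
$$m_t\lesssim\gamma m_{t-1}^{4/3}\log^2(1/m_{t-1}).$$
Using (14) again gives $\epsilon_{t+1}^2\lesssim\gamma^{2/3}\epsilon_t^{8/3}\log^2(1/\epsilon_t)$.

(b) Use the trajectory satisfying (13). By (14), $\epsilon_{k+j}\asymp\sqrt\gamma\,\kappa_j^{3/2}$ for $1\le j\le J$. Hence $\epsilon_{k+1}\asymp\gamma^{5/2}$, and for $1\le j<J$,
$$\epsilon_{k+j+1}\asymp\gamma\kappa_j^2\asymp\gamma^{1/3}\epsilon_{k+j}^{4/3}.$$
Finally, $\epsilon_{k+J}\lesssim\kappa_{J+1}^{9/8}\le n^{-9/160}$. Take $t_1=k+1$ and $t_2=k+J$. These are distinct because $\gamma^{5/2}\ge n^{-1/40}$. ∎

### C. Proof of Theorem 10

(a) Fix $a=a(\alpha)$ such that $2\gamma\le1-4a$ for large $n$. The upper bound follows from (12) and Corollary 5.

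For the lower bound, apply Proposition 6 with a small constant $\kappa_0=\kappa_0(\alpha,r)$, and start at $\theta^0=\theta_{D_0}$. Then $\|\theta^0-\theta^*\|\le C\kappa_0^{3/2}\le r$. By (5), $S_0\triangle D_1\subset E_0$, so Proposition 7 applies at time $0$. Hence $T(\theta^0)\ge J$, and (6) gives the claim.

(b) Let $i$ minimize $|u_i|$, and put $\theta=\theta_{\{i\}}$. By (G3) for sets of size two, the entries of $W$ tend to zero uniformly. By (4),
$$\frac{(X\theta)_i}{u_i}=1-\frac2\alpha+o(1)<0,\qquad\frac{(X\theta)_l}{u_l}=1-2W_{li}\frac{u_i}{u_l}=1+o(1)\quad(l\ne i).$$
Thus $S(\theta)=\{i\}$, and $\theta$ is a fixed point different from $\pm\theta^*$. By (G1), $\|\theta-\theta^*\|\le C_\alpha|u_i|/\sqrt n\to0$. ∎

## Appendix D. Helper Lemmas Used in the Proofs

**Lemma 11 (The Event $\mathcal G$).** *Let $2\le d<n$. With probability at least $1-C/n$, the following hold for all $\kappa\in(0,1]$, all index sets $I$ and all $v\in\mathbb R^d$.*

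*(G1) All singular values of $X$ lie within $\sqrt d+\sqrt{2\log n}$ of $\sqrt n$.*

*(G2) If $|I|\le\kappa n$, then $\|(Xv)_I\|_n^2\lesssim(\gamma+h(\kappa))\|v\|^2$.*

*(G3) If $|I|\le\kappa n$, then $\|W_{II}\|\lesssim\sqrt{\gamma h(\kappa)}+h(\kappa)$.*

*(G4) $|I|/n\lesssim m(I)^{1/3}+\log n/n$, and $\min_i|u_i|\ge n^{-2}$.*

*(G5) If $d\le n/2$, every intersection $A$ of at most four open or closed affine half-spaces satisfies $|\mathbb P_n(A)-\mathbb P(A)|\lesssim\sqrt{\zeta\,\mathbb P(A)}+\zeta$, where $\mathbb P_n$ is the empirical measure of the covariates.*

*Proof.* Put $H_k=k\log(en/k)\ge\log n$. There are at most $e^{H_k}$ index sets of size $k$.

(G1), (G2). A standard Gaussian $k\times d$ matrix has norm at most $\sqrt k+\sqrt d+s$. If $k\ge d$, its least singular value is at least $\sqrt k-\sqrt d-s$. Each bound fails with probability at most $e^{-s^2/2}$ [17, Theorem II.13]. This gives (G1). For (G2), take $s^2=8H_k$ and a union bound.

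(G3). For a fixed Euclidean unit vector $w$, the variable $w^\top Pw$ has the law of $\chi_d^2/(\chi_d^2+\chi_{n-d}^2)$, with independent summands. By [18, Lemma 1], $|\chi_l^2-l|\le2\sqrt{ls}+2s$ except with probability $2e^{-s}$. Hence
$$|w^\top Ww|\lesssim(\sqrt{ds}+s)/n$$
except with probability $4e^{-s}$. For $s\ge n/100$ this bound is trivial. Take $s=7H_k$ and a union bound over all $I$ of size $k$ and over $1/4$-nets, of size at most $9^k$, of their unit spheres.

(G4). The $k$-th smallest $|u_i|$ is below $k/(e^3n)$ with probability at most $\binom nk(k/(e^3n))^k\le e^{-2k}$. Sum this over $k\ge\log n$. Outside the resulting event, if $|I|\ge2\log n$, at least half of the elements of $I$ have $|u_i|\gtrsim|I|/n$. So $m(I)\gtrsim(|I|/n)^3$. The bound on the minimum is a union bound.

(G5). For a class of sets with growth function $\Pi$, the relative Vapnik–Chervonenkis inequalities [19, Theorem 5.1] state that, with probability at least $1-2/n$, all its members satisfy
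$$|\mathbb P_n(A)-\mathbb P(A)|\le2\sqrt{\beta\max\{\mathbb P(A),\mathbb P_n(A)\}},\qquad\beta=\frac{\log\Pi(2n)+\log(4n)}n.$$
Sauer's lemma gives $\Pi(2n)\le(2en/(d+1))^{4(d+1)}$. Also $dL\gtrsim\log n$ for $2\le d\le n/2$, so $\beta\lesssim\zeta$. Solving the inequality gives (G5). ∎

**Lemma 12 (One Query to a Random Projection).** *Let $Q$ be a uniformly random orthogonal projection of rank $r$ in an $N$-dimensional Euclidean space, where $0<r<N$. For a fixed unit vector $q$,*
$$Qq=\beta q+sp,\qquad Qp=sq+(1-\beta)p,\qquad s=\sqrt{\beta(1-\beta)}.$$
*Here $\beta\sim\mathrm{Beta}(r/2,(N-r)/2)$, and $p$ is independent of $\beta$ and uniform on the unit sphere of $q^\perp$. Given $(\beta,p)$, the restriction of $Q$ to $\{q,p\}^\perp$ is a uniformly random projection of rank $r-1$.*

*Proof.* The variable $\beta=\langle q,Qq\rangle$ has the stated law by rotational invariance. Since $\|Qq\|^2=\beta$, the first identity defines a unit vector $p\perp q$. The second follows from $Q^2=Q$. Invariance under the orthogonal maps fixing $q$ gives the law of $p$ and its independence from $\beta$.

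The plane $\operatorname{span}\{q,p\}$ is invariant under $Q$, and $Q$ has rank one on it. Invariance under the orthogonal maps fixing this plane pointwise gives the last claim. ∎
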